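# Joint Projection-based Inference for High-dimensional Linear Models: A Schatten-4 Rate and Its Optimality under the Bipartite Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the debiasing of many linear combinations $L\beta$ at once in an $s$-sparse linear model with $p\ge n$, $s\log p=o(n)$, Gaussian errors and a sub-gaussian design whose covariance is unknown and well conditioned. Choosing one projection direction at a time gives a bias bound of order $s/n$ times the Frobenius norm of $L$, up to logarithms. We choose the directions together by a semidefinite program and replace the Frobenius norm by the Schatten-4 norm. For $m$ coefficients, the factor $m^{1/2}$ becomes $m^{1/4}$. Our lower bounds assume that $L$ has at most $s/2$ nonzero columns and that $s\le p^{1/2-\delta_0}$ for a fixed $\delta_0>0$. For $p$ polynomial in $n$, the bipartite planted clique conjecture implies that no polynomial-time estimator improves on ours, after a truncation of $L$, by a power of $n$. Programs of size $p^{O(\ell)}$ interpolate between this rate and the minimax rate. For every $\ell$, their rate matches, up to a constant, an unconditional testing lower bound for sums of statistics that each involve at most $\ell$ nuisance covariates. If a fixed fraction of the signals are much larger than $\sqrt{\log p/n}$, we obtain root-$n$ intervals in polynomial time, with nominal average coverage of these signals, whenever $s\log p=o(n^{2/3})$ and $s\log^2p=o(n)$. Under the same conjecture and dimension conditions, the exponent $2/3$ cannot be increased.

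**Keywords:** Average coverage, Computational lower bound, Debiased Lasso, High-dimensional linear models, Semidefinite programming.

## 1 Introduction

Inference for one coefficient of a sparse linear model is now well understood. Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) correct the Lasso by projecting its residuals on a suitable direction. The bias that remains is of order $s\log p/n$, so a normal limit holds when $s\log p=o(\sqrt n)$. Cai and Guo (2017) proved that this order cannot be improved when the design covariance is unknown and $s$ is polynomially smaller than $\sqrt p$. For one coefficient, therefore, a quadratic program already attains the statistical limit.

Larger values of $s$ have been reached by adding structure. Javanmard and Montanari (2018) and Bellec and Zhang (2022) use a known or sparse precision matrix. Given an accurate estimate of that matrix, Javanmard and Montanari (2013) debias all but $o(s)$ coordinates when $s\log^2p=o(n)$. Li (2020) and Li et al. (2021) assume that few signals are weak. Yi and Zhang (2022) were motivated by the poor average coverage of debiased intervals on the active variables. They estimate the set of strong signals and make the projection direction nearly or exactly orthogonal to the corresponding covariates. They also treat one sparse linear combination of the coefficients. Their limit theorems need no sparsity of the precision matrix, but retain the condition $s\log p=o(\sqrt n)$.

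Average coverage concerns many coefficients together, and it is governed by the Euclidean norm of their bias. Much less is known about this norm. For $m$ coefficients, the coordinatewise bound gives $m^{1/2}s\log p/n$. Mitra and Zhang (2016) pointed out this loss and reduced it under group sparsity; see also van de Geer and Stucky (2016). On the computational side, the closest work is Xie and Huang (2026). They give low-degree evidence and a reduction from sparse canonical correlation analysis for a barrier in testing a single functional whose loading has many nonzero entries.

This paper asks how much is gained by choosing the projection directions together, with no structure beyond the sparsity of $\beta$. The answer depends on the computation allowed. Ignoring logarithms and a term below the noise level, the bias bounds are as follows.

| Method | General target $L\beta$ | $m$ coefficients |
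|---|---|---|
| One direction at a time | $(s/n)\times$ Frobenius norm | $m^{1/2}s/n$ |
| Joint projection, polynomial time | $(s/n)\times$ Schatten-4 norm | $m^{1/4}s/n$ |
| Joint projection, unlimited time | $(s/n)\times$ operator norm | $s/n$ |

We work with well-conditioned sub-gaussian designs, Gaussian errors, $p\ge n$ and $s\log p=o(n)$. Our contributions are the following.

(i) We construct semidefinite programs of size $p^{O(\ell)}$ that move from the second row of the table to the third as $\ell$ grows. Combining them with a plug-in estimator for the small singular values of $L$ gives an explicit rate for every $L$ and $\ell$ (Theorem 1).

(ii) Let $L$ have at most $s/2$ nonzero columns and let $s\le p^{1/2-\delta_0}$. We prove a testing lower bound for sums of statistics that each involve at most $\ell$ of the other covariates. It matches the bias term of our rate up to a constant, including all logarithms (Theorem 2).

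(iii) Under the same conditions, with $p$ polynomial in $n$, the bipartite planted clique conjecture implies that the rate at $\ell=1$ is optimal among all polynomial-time estimators, up to a factor $n^{o(1)}$ (Theorem 3).

For example, take $s=n^{2/3}$ and $m=n^{1/3}$ and ignore logarithms. The usual error bounds for the Lasso and the debiased Lasso are both $n^{-1/6}$. Joint projection attains $n^{-1/4}$ in polynomial time, which is optimal under the conjecture, while the minimax rate is $n^{-1/3}$.

We then return to coverage. Suppose that a fixed fraction of the nonzero coefficients are much larger than $\sqrt{\log p/n}$, and let the others be arbitrary. Joint projection on a surrogate set gives root-$n$ intervals with nominal average coverage of the strong signals. It does so in polynomial time when $s\log p=o(n^{2/3})$ and $s\log^2p=o(n)$ (Theorem 4). Under the conjecture and the dimension conditions in (iii), no polynomial-time method does this, at any confidence level above $1/2$, when $s\ge n^{2/3+\delta}$ (Theorem 5).

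Section 2 introduces the estimator. Section 3 gives the upper and lower bounds, and Section 4 treats the strong signals. Section 5 concludes. All proofs are in Section 6.

We use the following notation. Write $[p]=\{1,\dots,p\}$, and let $\|\cdot\|$ be the Euclidean norm of a vector or the operator norm of a matrix. If $L$ has singular values $d_1\ge d_2\ge\cdots$, extended by zeros, then
$$\|L\|_F=\Big(\sum_i d_i^2\Big)^{1/2},\qquad \|L\|_{(4)}=\Big(\sum_i d_i^4\Big)^{1/4}.$$
We write $A\preceq B$ if $B-A$ is positive semidefinite. For a random variable, $\|Z\|_{L_\nu}=(\mathsf E|Z|^\nu)^{1/\nu}$. The sub-gaussian norm of a random vector $x$ is the supremum of $\nu^{-1/2}\|a^\top x\|_{L_\nu}$ over unit vectors $a$ and $\nu\ge1$. The positive constants $c,C$ may change between lines and depend only on quantities declared to be fixed. Finally,
$$\lambda=\sqrt{\log p/n},\qquad \mu=s\lambda^2=s\log p/n .$$

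## 2 Joint projection-based estimator

Consider the model
$$Y=\mathbf X\beta+\epsilon, \tag{1}$$
where $\mathbf X\in\mathsf R^{n\times p}$ has rows $x_i^\top$ and columns $X_j$. Let $\Sigma=\mathsf E x_ix_i^\top$, $\Omega=\Sigma^{-1}$, $\hat\Sigma=\mathbf X^\top\mathbf X/n$ and $s_0=\max(1,\|\beta\|_0)$.

The target is $L\beta$, where $L\in\mathsf R^{q\times p}$ is a given nonzero matrix with rows $a_j^\top$ and $q\le p$. For a group $G\subset[p]$, let $I_G$ consist of the rows of the identity matrix indexed by $G$, so that $I_G\beta=\beta_G$.

### 2.1 Motivation

Let $\hat\beta$ be a preliminary estimator and put $h=\beta-\hat\beta$. Given projection directions $V=(v_1,\dots,v_q)\in\mathsf R^{n\times q}$, define
$$\tilde\theta=L\hat\beta+n^{-1}V^\top(Y-\mathbf X\hat\beta),\qquad D(V)=n^{-1}V^\top\mathbf X-L. \tag{2}$$
Then
$$\tilde\theta-L\beta=n^{-1}V^\top\epsilon+R,\qquad R=D(V)h. \tag{3}$$

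The usual argument bounds each entry of $R$ by $\|h\|_1$ times the largest entry in a row of $D(V)$. This allows $h$ to be aligned with every row at once. We instead study the quadratic form $\|R\|^2=h^\top D(V)^\top D(V)h$.

For the ideal directions $\mathbf X\Omega L^\top$, the matrix $D^\top D$ is a double sum over observations. Its diagonal terms are large, of order $\|L\|_F^2/n$, but they are essentially dominated by that multiple of $\hat\Sigma$. They therefore multiply the prediction error $\|\mathbf Xh\|^2/n$, which is small. The off-diagonal terms are centered, and their sum has entries of order $\|L\|_{(4)}^2/n$, up to logarithms. Only this second part has to be multiplied by $\|h\|_1^2$.

The ideal directions are unknown, and we make no attempt to estimate them. The existence of such a decomposition is a convex constraint on $V$, so we can search for any directions that admit one.

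### 2.2 A semidefinite program for the projection directions

Fix an integer level $\ell\ge1$ and a constant $C_0>0$. Put
$$\gamma_1=\frac{\|L\|_F^2+\|L\|^2\log p}{n},\qquad \gamma_2=\frac{\|L\|_{(4)}^2\sqrt{\ell\log p}+\|L\|^2\ell\log p}{n}.$$
We optimize over $V$, symmetric $E\in\mathsf R^{p\times p}$ and $u_1,u_2\ge0$:
$$\begin{aligned}
\min\quad & C_0u_1+u_2\\
\text{s.t.}\quad & D(V)^\top D(V)\preceq u_1\gamma_1\hat\Sigma+E,\\
&\|E_{J,J}\|\le u_1\gamma_2,\qquad J\subset[p],\ |J|=2\ell,\\
& n^{-1}\|v_j\|^2\le u_2\|a_j\|^2,\qquad j\in[q].
\end{aligned} \tag{4}$$
Here $u_1$ controls the squared bias and $u_2$ controls the variance.

The program is always feasible, since one can take $V=0$, $E=L^\top L$ and $u_1$ large. By Schur complements it is a semidefinite program of size $p^{O(\ell)}$. For fixed $\ell$ it can thus be solved in polynomial time. Any feasible point whose objective is within $1/n$ of the minimum suffices, and we choose it as a function of $\mathbf X$ alone. We call (2), with these directions, the *joint projection estimator of level $\ell$*.

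**Remark 1.** Choosing directions by a convex program that the ideal directions satisfy is due to Javanmard and Montanari (2014). The weighted objective follows Yi and Zhang (2022). Bounding a quadratic form on sparse vectors after subtracting an entrywise small matrix is the dual form of the relaxation for sparse principal components (d'Aspremont et al., 2007; Berthet and Rigollet, 2013). Small submatrices are used to certify restricted isometry by Koiran and Zouzias (2014) and Ding et al. (2021). In (4), we optimize over the matrix being certified and use $\hat\Sigma$ to absorb its dependence on the unknown covariance.

## 3 Main results

### 3.1 Accuracy of the joint projection estimator

Fix $M>1$. The quantities $p,s,\ell$ and $L$ may depend on $n$.

**Assumption 1.** *The rows of $\mathbf X$ are i.i.d. and centered, their sub-gaussian norm is at most $M$, and $\lambda_{\min}(\Sigma)\ge1/M$.*

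**Assumption 2.** *The error $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $\mathbf X$, and $1/M\le\sigma\le M$.*

**Assumption 3.** *We have $s_0\le s$, $p\ge n$ and $s\log p=o(n)$.*

Let $\mathcal P(s)$ be the class of distributions satisfying these assumptions. Our upper bounds are uniform over this class.

**Assumption 4.** *Uniformly over $\mathcal P(s)$, we have $\hat\sigma/\sigma\to1$ in probability and, with probability tending to one,*
$$\|h\|_1\le Cs_0\lambda,\qquad \|h\|^2+n^{-1}\|\mathbf Xh\|^2\le Cs_0\lambda^2 .$$

Assumption 4 does not restrict the model further. Under Assumptions 1–3 it holds for the scaled Lasso, which is computable in polynomial time; see Sun and Zhang (2012) and the restricted eigenvalue bounds of Rudelson and Zhou (2013). No sparsity of $\Sigma$ or $\Omega$ is assumed.

**Proposition 1.** Let Assumptions 1 and 3 hold and let $1\le\ell\le s$. With probability $1-O(1/p)$, the solution of (4) satisfies $\|v_j\|^2\le Cn\|a_j\|^2$ for all $j$, and, simultaneously for all $z\in\mathsf R^p$,
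$$\|D(V)z\|^2\le C\gamma_1\,z^\top\hat\Sigma z+C\gamma_2\big(\|z\|^2+\|z\|_1^2/\ell\big). \tag{5}$$

Directions in which $L$ has a small singular value need no correction. Let $N_\ell=\lfloor \ell\log p/\mu^2\rfloor$, and let $L^{(1)}$ be the singular value decomposition of $L$ truncated after $N_\ell$ terms. Define $\hat\theta_\ell$ as the level-$\ell$ joint projection estimator of $L^{(1)}\beta$ plus $(L-L^{(1)})\hat\beta$. This truncation is the only step that uses the bound $s$. Put
$$\rho_\ell(L)=\frac{s\log p}{n}\Big(d_1^4+\frac1{\ell\log p}\sum_{i\le N_\ell}d_i^4\Big)^{1/4}. \tag{6}$$

**Theorem 1.** Let Assumptions 1–4 hold and let $1\le\ell\le s$. With probability tending to one, the remainder in (3) satisfies
$$\|R\|\le C\Big\{\sqrt\mu\,\frac{\|L\|_F}{\sqrt n}+\mu\|L\|+\frac{\mu\|L\|_{(4)}}{(\ell\log p)^{1/4}}\Big\}. \tag{7}$$
Moreover,
$$\|\hat\theta_\ell-L\beta\|=O_p\big(\|L\|_F/\sqrt n+\rho_\ell(L)\big). \tag{8}$$

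For a group of $m$ coefficients, (6) becomes
$$\rho_\ell(I_G)\asymp\min\Big\{\frac{s\log p}{n}\Big(1+\frac m{\ell\log p}\Big)^{1/4},\ \sqrt{\frac{s\log p}{n}}\Big\}. \tag{9}$$

### 3.2 A lower bound for local statistics

Call $L$ *sparse* if all its nonzero columns lie in a set $G$ of size $m\le s/2$. This is the matrix version of the sparse loading regime of Cai and Guo (2017). The next condition also appears in their lower bound.

**Assumption 5.** *For a fixed $\delta_0\in(0,1/2)$, we have $s\le p^{1/2-\delta_0}$.*

Let $Q$ be the distribution under which all entries of $(Y,\mathbf X)$ are independent standard normal. Then $Q\in\mathcal P(s)$ and $L\beta=0$. A statistic is *$\ell$-local* if
$$f=\sum_{J\subset G^c,\ |J|\le\ell}f_J(Y,\mathbf X_G,\mathbf X_J),\qquad \mathsf E_Qf_J^2<\infty .$$
The functions $f_J$ are otherwise arbitrary, so the class contains every polynomial of degree at most $\ell$ in the data. This is a version of the coordinate degree of Hopkins (2018) and Kunisky (2025).

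**Theorem 2.** Let Assumptions 3 and 5 hold, let $L$ be sparse and let $1\le\ell\le s$. For all large $n$, there is a mixture $\bar P$ of Gaussian distributions in $\mathcal P(s)$, each with $\|L\beta\|\ge c\rho_\ell(L)$, such that every $\ell$-local statistic satisfies
$$|\mathsf E_{\bar P}f-\mathsf E_Qf|\le 2p^{-\delta_0/2}\sqrt{\operatorname{Var}_Qf}. \tag{10}$$
There is also such a mixture with $\|L\beta\|\ge c\mu\|L\|$ for which (10) holds for every square integrable statistic.

Thus the same $\rho_\ell(L)$ arises from a program with $p^{O(\ell)}$ constraints and from statistics with $p^{O(\ell)}$ terms. Theorem 2 concerns a specified class of statistics and does not by itself bound running time.

**Remark 2.** For sparse $L$ and $\ell\log p\ge\operatorname{rank}(L)$, the rate (8) is $\|L\|_F/\sqrt n+\mu\|L\|$. Under Assumption 5, this is the minimax rate over all estimators, by the last sentence of Theorem 2 and Lemma 4 below.

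### 3.3 A lower bound for polynomial-time estimators

Algorithms may be randomized. They use real arithmetic, can sample uniform and Gaussian variables, and may be given deterministic quantities such as $s$ and $L$ as advice.

In the bipartite planted clique problem, one observes an $r\times N$ matrix of independent fair bits. Under the alternative, the entries in $K'\times K$ are set to one, where $K'\subset[r]$ and $K\subset[N]$ are uniformly chosen sets of sizes $k'$ and $k$.

**Assumption 6** (bipartite planted clique conjecture). *Let $r,N\to\infty$, each bounded by a fixed power of the other. If $k'=o(\sqrt r)$ and $k=o(\sqrt N)$, then no polynomial-time test has both error probabilities tending to zero.*

This conjecture is formulated by Brennan and Bresler (2020, Conjecture 2.3), who give supporting evidence. It is used only for Theorems 3 and 5.

**Theorem 3.** Let Assumptions 3, 5 and 6 hold, let $p$ be bounded by a fixed power of $n$, and let $L$ be sparse. For every fixed $\delta>0$ and every polynomial-time estimator $\hat\theta$,
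$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(s)}P\Big\{\|\hat\theta-L\beta\|\le n^{-\delta}\big(\|L\|_F/\sqrt n+\rho_1(L)\big)\Big\}\le\frac12 .$$

Under these conditions, Theorems 1 and 3 determine the best polynomial-time rate for every sparse loading matrix, up to a factor $n^{o(1)}$. The hard designs are Gaussian, and their condition number can be taken arbitrarily close to one.

## 4 Inference on the strong signals

Apply (4) with $L=I_G$, without truncation, and index $\tilde\theta_j$ and $v_j$ by $j\in G$. For fixed $\alpha\in(0,1)$, define
$$\mathrm{CI}_j=\big[\tilde\theta_j-z_{1-\alpha/2}\,\hat\sigma\|v_j\|/n,\ \ \tilde\theta_j+z_{1-\alpha/2}\,\hat\sigma\|v_j\|/n\big], \tag{11}$$
where $z_{1-\alpha/2}$ is the standard normal quantile. By Proposition 1, all these intervals have length at most $C/\sqrt n$ with probability tending to one.

**Corollary 1.** Let Assumptions 1–4 hold, let $1\le\ell\le s$, and let $G$ be a deterministic set of size $m=o(n)$. If
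$$\frac{(s\log p)^2}{nm}\Big(1+\sqrt{\frac m{\ell\log p}}\Big)\to0,$$
then $m^{-1}\sum_{j\in G}P(\beta_j\in\mathrm{CI}_j)\to1-\alpha$.

We next let the data choose the group. Take any sequence $\omega_n\to\infty$ and a fixed $\vartheta\in(0,1/2]$. Define
$$\mathcal B=\{j:|\beta_j|\ge\omega_n\lambda\},\qquad \mathcal P^*(s)=\{P\in\mathcal P(s):|\mathcal B|\ge\vartheta s_0\}.$$
No gap between strong and weak signals is required, and the number of weak signals may be of order $s$.

Following Yi and Zhang (2022), we replace $\mathcal B$ by a surrogate set. Compute a preliminary estimator $\hat\beta'$ from the first half of the sample and put
$$\mathcal A=\{j:|\hat\beta_j'|\ge\omega_n\lambda/2\}.$$
Compute (11) from the second half, with $G=\mathcal A$ and $n$ replaced by the size of that half. Set $\mathrm{CI}_j=\{0\}$ for $j\notin\mathcal A$.

**Theorem 4.** Let Assumptions 1–4 hold, with Assumption 4 applied to each half, and let $1\le\ell\le s$. Suppose that
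$$\frac{s\log^2p}{n}+\frac{(s\log p)^{3/2}}{n\sqrt\ell}\to0. \tag{12}$$
Then, uniformly over $\mathcal P^*(s)$, all intervals have length at most $C/\sqrt n$ with probability tending to one, and
$$\frac1{|\mathcal B|}\sum_{j\in\mathcal B}P(\beta_j\in\mathrm{CI}_j)\to1-\alpha .$$

For $\ell=1$ and $p$ polynomial in $n$, condition (12) is $s\log p=o(n^{2/3})$. The next result shows that this exponent is sharp under the conjecture. Write $|I|$ for the length of an interval $I$.

**Theorem 5.** Let Assumptions 3, 5 and 6 hold, let $p$ be bounded by a fixed power of $n$, and let $s\ge n^{2/3+\delta}$ for a fixed $\delta>0$. For any intervals $I_1,\dots,I_p$ computed in polynomial time and any $\zeta_n=o(\sqrt{\log p/n})$,
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P^*(s)}\ \frac1{|\mathcal B|}\sum_{j\in\mathcal B}P\big(\beta_j\in I_j,\ |I_j|\le\zeta_n\big)\le\frac12 .$$

**Remark 3.** By Assumption 4, intervals centered at the preliminary estimator, with length much larger than $\lambda$, cover all but a vanishing fraction of $\mathcal B$. In the setting of Theorem 5, polynomial-time debiasing therefore cannot improve the order of the length.

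**Remark 4.** The logarithms in (12) agree with Theorem 2. For $m=\lfloor s/2\rfloor$, formula (9) shows that $n\rho_\ell(I_G)^2/m$ has the order of the minimum of $\log p$ and the left side of (12). When that left side diverges, $\ell$-local statistics fail to separate models whose coefficients on $G$ differ by much more than $n^{-1/2}$ in root mean square. These coefficients can be made strong by adding a known combination of the columns of $\mathbf X_G$ to $Y$, which preserves locality.

## 5 Concluding remark

For one coefficient, a quadratic program attains the minimax rate. For many coefficients, the results above give a different picture.

- Choosing the projection directions jointly reduces the factor in the bias bound from the Frobenius norm to the Schatten-4 norm in polynomial time.
- For sparse loadings and $s\le p^{1/2-\delta_0}$, the bias term at each level matches a lower bound for local statistics up to a constant. For polynomial $p$, the first level is optimal in polynomial time, up to $n^{o(1)}$, under the bipartite planted clique conjecture.
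- Under the same conjecture and dimension conditions, the polynomial-time sparsity exponent for root-$n$ average coverage of the strong signals is $2/3$, provided they form a fixed fraction of the support.

Our coverage guarantees are averages and do not apply to each coefficient separately. We have not studied finite sample performance. Program (4) has a $p\times p$ matrix variable, so a specialized solver would be needed for large data sets. Matching bounds for loading matrices with more than $s/2$ nonzero columns are not obtained here.

## 6 Supplementary Material

### 6.1 Concentration inequalities

We use the following standard facts; see Vershynin (2018).

- A sum of at most $n$ independent centered variables with sub-exponential norms at most $\kappa$ has $L_\nu$ norm at most $C\kappa(\sqrt{n\nu}+\nu)$ (Bernstein's inequality).
- For a standard Gaussian vector $g$, the $L_\nu$ norm of $\|Ag\|$ is at most $\|A\|_F+C\sqrt\nu\|A\|$.
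- The unit sphere of $\mathsf R^d$ has a $1/4$-net of size at most $9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.
- An $n\times r$ standard Gaussian matrix with $r\le n$ has norm at most $3\sqrt n$ with probability at least $1-2e^{-n/2}$.

**Lemma 1.** *Let $\nu\ge2$. Suppose that a random vector $S$ satisfies $\|w^\top S\|_{L_\nu}\le\kappa\sqrt\nu\|w\|$ for all $w$. Then, for every matrix $A$,*
$$\big\|\,\|AS\|\,\big\|_{L_\nu}\le C\kappa\big(\|A\|_F+\sqrt\nu\|A\|\big).$$

*Proof of Lemma 1.* Let $g$ be a standard Gaussian vector independent of $S$. Conditioning on $S$ gives the first inequality below, and conditioning on $g$ gives the second:
$$c\sqrt\nu\,\big\|\,\|AS\|\,\big\|_{L_\nu}\le\|g^\top AS\|_{L_\nu}\le\kappa\sqrt\nu\,\big\|\,\|A^\top g\|\,\big\|_{L_\nu}.$$
Now apply the Gaussian moment bound. ♢

**Lemma 2.** *Under Assumption 1, put $\Delta_i=\Omega x_ix_i^\top-I_p$ and*
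$$E_1=n^{-2}\sum_{i\ne i'}\Delta_i^\top L^\top L\Delta_{i'}.$$
*For every unit vector $z$ and every $2\le\nu\le n$,*
$$\|z^\top E_1z\|_{L_\nu}\le Cn^{-1}\big(\sqrt\nu\|L\|_{(4)}^2+\nu\|L\|^2\big).$$

*Proof of Lemma 2.* For $I\subset[n]$, put $S_I=\sum_{i\in I}\Delta_iz$. The variables
$$w^\top\Delta_iz=(w^\top\Omega x_i)(x_i^\top z)-w^\top z$$
are independent and centered, with sub-exponential norms at most $C\|w\|$. Since $\nu\le n$, Bernstein's inequality gives
$$\|w^\top S_I\|_{L_\nu}\le C\sqrt{n\nu}\,\|w\|. \tag{13}$$

We use the usual decoupling by a random partition. An ordered pair $i\neq i'$ belongs to $I\times I^c$ for one quarter of all subsets $I$. Hence
$$n^2z^\top E_1z=4\cdot2^{-n}\sum_{I\subset[n]}S_I^\top L^\top LS_{I^c}.$$
For each $I$, the vectors $S_I$ and $S_{I^c}$ are independent. Apply (13) conditionally on $S_{I^c}$, and then apply Lemma 1 to $S_{I^c}$ with $\kappa=C\sqrt n$:
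$$\begin{aligned}
\|S_I^\top L^\top LS_{I^c}\|_{L_\nu}&\le C\sqrt{n\nu}\,\big\|\,\|L^\top LS_{I^c}\|\,\big\|_{L_\nu}\\
&\le Cn\sqrt\nu\big(\|L^\top L\|_F+\sqrt\nu\|L\|^2\big).
\end{aligned}$$
Since $\|L^\top L\|_F=\|L\|_{(4)}^2$, the triangle inequality finishes the proof. ♢

### 6.2 Technical details in Section 3.1

*Proof of Proposition 1.* We show that $V^\circ=\mathbf X\Omega L^\top$ is feasible with bounded $u_1$ and $u_2$. Note that $D(V^\circ)=n^{-1}\sum_iL\Delta_i$ and
$$\|L\Delta_iz\|^2\le2\|L\Omega x_i\|^2(x_i^\top z)^2+2\|Lz\|^2 .$$
Therefore
$$D(V^\circ)^\top D(V^\circ)\preceq\frac2n\max_i\|L\Omega x_i\|^2\,\hat\Sigma+E^\circ,\qquad E^\circ=E_1+\frac2nL^\top L .$$

Apply Lemma 1 to $\Omega x_i$ with $\nu=2\log p$. Markov's inequality and a union bound over the $n\le p$ observations give $\max_i\|L\Omega x_i\|^2\le Cn\gamma_1$ with probability at least $1-1/p$. This verifies the first constraint.

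For each $J$ of size $2\ell$, take a $1/4$-net of the unit vectors supported on $J$. For $p\ge9$, these nets contain at most $(9p)^{2\ell}\le p^{4\ell}$ points in total. Apply Lemma 2 with $\nu=5\ell\log p$, which is at most $n$ for large $n$. By Markov's inequality, $|z^\top E_1z|\le C\gamma_2$ at all net points, except with probability $p^{4\ell}e^{-\nu}\le1/p$. Since $\|L\|^2/n\le\gamma_2$, we obtain $\|E^\circ_{J,J}\|\le C\gamma_2$ for all $J$. This verifies the second constraint.

Finally, Bernstein's inequality and a union bound over $j\le q\le p$ give
$$n^{-1}\|v_j^\circ\|^2\le a_j^\top\Omega a_j+C\lambda\|a_j\|^2\le C\|a_j\|^2$$
for all $j$, with probability at least $1-1/p$. On the intersection of the three events, the value of (4) is bounded. Hence its solution has $u_1,u_2\le C$.

To prove (5), sort the coordinates of $z$ by decreasing absolute value. Write $z=\sum_{i\ge1} z^{(i)}$, where each $z^{(i)}$ retains one consecutive block of $\ell$ coordinates, the last block possibly being shorter. For $i\ge2$, we have $\|z^{(i)}\|\le\|z^{(i-1)}\|_1/\sqrt\ell$. Any two blocks lie in a set of size $2\ell$, so
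$$z^\top Ez\le u_1\gamma_2\Big(\sum_i\|z^{(i)}\|\Big)^2\le u_1\gamma_2\big(\|z\|+\|z\|_1/\sqrt\ell\big)^2 .$$
The first constraint of (4) now gives (5). ♢

*Proof of Theorem 1.* Take $z=h$ in (5). By Assumption 4, with probability tending to one,
$$\|R\|^2\le Cs_0\lambda^2\big\{\gamma_1+\gamma_2(1+s_0/\ell)\big\}. \tag{14}$$
We have $s_0\le s$ and $1+s_0/\ell\le2s/\ell$. Moreover,
$$\mu\gamma_1\le\frac{\mu\|L\|_F^2}{n}+\mu^2\|L\|^2,\qquad \frac{\mu\gamma_2s}{\ell}=\mu^2\Big(\frac{\|L\|_{(4)}^2}{\sqrt{\ell\log p}}+\|L\|^2\Big).$$
This proves (7).

For (8), apply (7) to $L^{(1)}$. The remainder is at most $C\{\|L\|_F/\sqrt n+\rho_\ell(L)\}$. On the event of Proposition 1, the noise term satisfies
$$\mathsf E\big(\|n^{-1}V^\top\epsilon\|^2\mid\mathbf X\big)=\sigma^2\|V\|_F^2/n^2\le C\|L\|_F^2/n .$$
Finally, $N_\ell\ge\ell\log p/(2\mu^2)$ for large $n$, so
$$\|(L-L^{(1)})h\|\le C\sqrt\mu\,d_{N_\ell+1}\le C\sqrt\mu\Big(N_\ell^{-1}\sum_{i\le N_\ell}d_i^4\Big)^{1/4}\le C\rho_\ell(L).$$
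Adding the three bounds proves (8). ♢

### 6.3 Technical details in Section 3.2

The following family is a multivariate version of the least favorable models of Cai and Guo (2017). Let $|G|=m\le s/2$, and put
$$k=\lfloor s/2\rfloor,\qquad \tau=\delta_0\lambda/12 .$$
For $b\in\mathsf R^G$ and $K\subset G^c$ with $|K|=k$, define $P_{b,K}$ as follows. The entries of $W=(\mathbf X_G,Y)$ are independent standard normal. Given $W$, the other columns are independent, with
$$X_j\sim N(\mathbf X_Gb+\tau Y,\ I_n)\quad(j\in K),\qquad X_j\sim N(0,I_n)\quad(j\notin G\cup K). \tag{15}$$

**Lemma 3.** *There is a constant $c_1\in(0,\delta_0/8]$ such that, for large $n$ and $\|b\|^2\le c_1/s$, the distribution $P_{b,K}$ belongs to $\mathcal P(s)$. Its regression vector is supported on $G\cup K$, and*
$$\beta_G=-\frac{k\tau}{1+k\tau^2}\,b,\qquad \beta_j=\frac{\tau}{1+k\tau^2}\quad(j\in K). \tag{16}$$

*Proof of Lemma 3.* The observations are i.i.d. and jointly Gaussian. For one observation $(x,y)$, the terms of the log density that involve $y$ are
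$$-\frac{y^2}2-\frac12\sum_{j\in K}(x_j-b^\top x_G-\tau y)^2 .$$
Completing the square gives (16) and $\sigma^2=(1+k\tau^2)^{-1}\to1$.

Extend $b$ by zeros and let $1_K$ be the indicator vector of $K$. Then
$$\Sigma=(I_p+1_Kb^\top)(I_p+1_Kb^\top)^\top+\tau^21_K1_K^\top .$$
Its eigenvalues lie between $(1-\sqrt{c_1})^2$ and $(1+\sqrt{c_1})^2+o(1)$. The sub-gaussian norm of a centered Gaussian vector is at most $\|\Sigma\|^{1/2}$. Hence Assumption 1 holds if $c_1$ is small enough. ♢

*Proof of Theorem 2.* Let $w_1,\dots,w_m\in\mathsf R^G$ be orthonormal right singular vectors of $L$. Draw $K$ uniformly and, independently, put
$$b=\sum_{i\le m}\sqrt{t_i/n}\,\xi_iw_i,$$
where the $\xi_i$ are independent uniform signs. Let $\bar P$ be the resulting mixture of the $P_{b,K}$. We use two choices of $t$, with all unlisted entries equal to zero:

(a) $t_1=c_1\log p$;

(b) $t_i=c_1\sqrt{\log p/\ell}\ d_i^2\big/\big(\sum_{i'\le N_\ell}d_{i'}^4\big)^{1/2}$ for $i\le\min(N_\ell,m)$.

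In case (a), $\|b\|^2=c_1\lambda^2\le c_1/s$. In case (b), $\sum_it_i^2=c_1^2\log p/\ell$, so the Cauchy–Schwarz inequality gives
$$\|b\|^2\le c_1n^{-1}\sqrt{N_\ell\log p/\ell}\le c_1/s .$$
Lemma 3 applies in both cases and yields
$$\|L\beta\|^2\ge c\,\frac{s^2\lambda^2}{n}\sum_id_i^2t_i=\frac{c\mu^2}{\log p}\sum_id_i^2t_i .$$
This is of order $\mu^2d_1^2$ in case (a), and of order $\mu^2\{\sum_{i\le N_\ell}d_i^4/(\ell\log p)\}^{1/2}$ in case (b). One of the two is at least $c\rho_\ell(L)^2$. It remains to prove (10), for all statistics in case (a) and for $\ell$-local statistics in case (b).

*Step 1: an orthogonal expansion.* Put $\bar b=(b^\top,\tau)^\top$ and
$$\Lambda_i(b)=\exp\big(X_i^\top W\bar b-\|W\bar b\|^2/2\big),\qquad i\in G^c .$$
The likelihood ratio of $P_{b,K}$ to $Q$ is $\prod_{i\in K}\Lambda_i(b)$. Expanding the product gives
$$\frac{d\bar P}{dQ}=\sum_{J\subset G^c,\ |J|\le k}\psi_J,\qquad \psi_J=\mathsf P(J\subset K)\ \mathsf E_b\prod_{i\in J}\{\Lambda_i(b)-1\}.$$
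Under $Q$ and given $W$, the factors are independent and centered. Thus $\psi_J$ is orthogonal to every square integrable function that does not depend on some column in $J$.

Let $b'$ be an independent copy of $b$. We have $\mathsf E_Q\{\Lambda_i(b)\Lambda_i(b')\mid W\}=\exp(\bar b^\top W^\top W\bar b')$ and $|e^x-1|^j\le1+e^{jx}$. For $|J|=j$, it follows that
$$\mathsf E_Q\psi_J^2\le\Big(\frac k{p-m}\Big)^{2j}\Big\{1+\mathsf E\exp\big(j\,\bar b^\top W^\top W\bar b'\big)\Big\}. \tag{17}$$

*Step 2: the exponential moment.* The norm $\|\bar b\|=\|\bar b'\|$ is deterministic, and $k\|\bar b\|^2\le1/8$ for large $n$. For $j\le k$, the nonzero eigenvalues of $j(\bar b\bar b'^\top+\bar b'\bar b^\top)$ are among
$$e_\pm=j\big(\bar b^\top\bar b'\pm\|\bar b\|^2\big),\qquad |e_\pm|\le1/4 .$$
Since $-\log(1-x)\le x+x^2$ for $|x|\le1/4$,
$$\begin{aligned}
\mathsf E_W\exp\big(j\,\bar b^\top W^\top W\bar b'\big)&=\{(1-e_+)(1-e_-)\}^{-n/2}\\
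&\le\exp\big(nj\,\bar b^\top\bar b'+2nj^2\|\bar b\|^4\big).
\end{aligned}$$
In particular, every $\psi_J$ is square integrable. Averaging over the signs shows that the logarithm of the expectation in (17) is at most
$$jn\tau^2+\sum_i\log\cosh(jt_i)+4nj^2\big(\|b\|^4+\tau^4\big). \tag{18}$$

The first term equals $j\delta_0^2\log p/144$, and $nj\tau^4\le\mu\log p$. For the other terms we distinguish the two cases.

- In case (a), for all $j\le k$, we have $\log\cosh(jt_1)\le jc_1\log p$ and $nj\|b\|^4\le\mu\log p$.
- In case (b), for $j\le\min(\ell,k)$, we have $\sum_i\log\cosh(jt_i)\le j^2\sum_it_i^2/2\le jc_1\log p$. Also $nj\|b\|^4\le jm\sum_it_i^2/n\le(m/n)\log p$.

Since $\mu\to0$ and $m/n\to0$, expression (18) is at most $j\delta_0\log p$ in these ranges, for large $n$.

*Step 3: summation.* By Assumption 5, $k^2/(p-m)\le p^{-2\delta_0}$. There are at most $(p-m)^j$ sets of size $j$. Summing (17) over all nonempty $J$ in case (a), and over those with $|J|\le\ell$ in case (b), gives
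$$\sum_J\mathsf E_Q\psi_J^2\le2\sum_{j\ge1}p^{-\delta_0j}\le4p^{-\delta_0}.$$
An $\ell$-local statistic is orthogonal to all $\psi_J$ with $|J|>\ell$. The Cauchy–Schwarz inequality now proves (10). ♢

**Lemma 4.** *If $L$ is sparse, then every estimator $\hat\theta$ and every $x>0$ satisfy*
$$\inf_{P\in\mathcal P(s)}P\big(\|\hat\theta-L\beta\|\le x\|L\|_F/\sqrt n\big)\le Cx+2e^{-n/2}.$$

*Proof of Lemma 4.* Take a standard Gaussian design, $\sigma=1$, $\beta_{G^c}=0$ and the prior $\beta_G\sim N(0,I_m)$. When $\|\mathbf X_G\|^2\le9n$, the posterior of $L\beta$ is Gaussian with covariance at least $LL^\top/(10n)$.

Put $y=10x^2\|L\|_F^2$ and let $g$ be a standard Gaussian vector. By Anderson's inequality, the posterior probability of the event is at most
$$\mathsf P(\|Lg\|^2\le y)\le e^{1/2}\,\mathsf Ee^{-\|Lg\|^2/(2y)}=e^{1/2}\prod_i(1+d_i^2/y)^{-1/2}\le\sqrt{10e}\,x .$$
Averaging over the data proves the lemma. ♢

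### 6.4 Technical details in Section 3.3

To generate (15) from a planted clique instance, we must add $\tau Y$ to the columns in the unknown set $K$. We add it to all columns of the instance and then hide the unwanted shifts among additional columns. The next lemma performs this second step. Put $N=\lceil p^{1-\delta_0}\rceil$.

**Lemma 5.** *Let $\|y\|^2\le2n$, $d\le N$ and $p/2\le p'\le p$. For large $n$, one can sample $p'-d$ vectors in polynomial time with the following property. If they are merged with $d$ independent $N(\tau y,I_n)$ vectors and put in uniformly random order, the result is within total variation distance $O(p^{-1/2})$ of $p'$ independent $N(0,I_n)$ vectors.*

*Proof of Lemma 5.* Let $f_0$ and $f_1$ be the densities of $N(0,I_n)$ and $N(\tau y,I_n)$, and put $\eta=p^{-\delta_0/2}$. Under $f_1$, the variable $\log(f_1/f_0)$ is $N(v/2,v)$, where $v=\tau^2\|y\|^2\le\delta_0^2\log p/72$. The Gaussian tail bound gives
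$$e_0:=\int(\eta f_1-f_0)_+\le\int_{\{f_1/f_0>1/\eta\}}f_1\le p^{-2}.$$
Define the density $f_*=(f_0-\eta f_1)_+/(1-\eta+e_0)$. It can be sampled by rejection from $f_0$, with acceptance probability at least $1-\eta$. Stopping each rejection sampler after $p$ attempts adds an exponentially small error.

We have $\eta f_1+(1-\eta)f_*\le\max(f_0,\eta f_1)$. Hence this mixture is within total variation distance $e_0$ of $f_0$.

Draw $A\sim\mathrm{Bin}(p',\eta)$. Its mean is at least $2N$ for large $n$, so $\mathsf P(A<d)=O(p^{-1/2})$ by Chebyshev's inequality. If $A\ge d$, sample $A-d$ vectors from $f_1$ and $p'-A$ vectors from $f_*$. Otherwise, output arbitrary vectors.

Outside the event $A<d$, the merged and shuffled collection can be coupled to $p'$ independent draws from the mixture. Their law is within $p'e_0\le1/p$ of the target. ♢

Let $U$ be a matrix with $r\le m$ orthonormal columns in $\mathsf R^G$. Define $\Pi(t)$ as the mixture of $P_{b,K}$ in which $K$ is uniform and
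$$b=\sqrt{t/n}\,U\xi,$$
where $\xi$ is independent of $K$ and uniform on the unit sphere of $\mathsf R^r$.

**Lemma 6.** *Let Assumptions 3, 5 and 6 hold, with $p$ bounded by a fixed power of $n$. Suppose that $r\ge n^\delta$ and $t\le r^{1/2-\delta}$ for a fixed $\delta\in(0,1/2)$. Then no polynomial-time test between $\Pi(0)$ and $\Pi(t)$ has a sum of error probabilities that stays bounded away from one for all large $n$.*

*Proof of Lemma 6.* Take an $r\times N$ bipartite planted clique instance with sizes $k'=\lceil r^{1/2-\delta/2}\rceil$ and $k$. The dimensions $r$ and $N$ are polynomially related, and $k=o(\sqrt N)$ by Assumption 5. Hence Assumption 6 applies. The first two steps use Gaussianization, cloning and rotation, as in Ma and Wu (2015) and Brennan et al. (2018).

*Step 1: Gaussian entries.* Let $\phi$ be the standard normal density and put $a=1/\log n$. Let $f$ be the density of $N(a,1)$ conditioned to be at most $(\log n)/2$. On this range, $\phi(x-a)/\phi(x)\le e^{1/2}$, so $f\le2\phi$ for large $n$.

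Replace each one by a draw from $f$ and each zero by a draw from $2\phi-f$. Both can be sampled by rejection from $\phi$. A fair bit becomes $N(0,1)$. A planted entry becomes $N(a,1)$ up to total variation error $e^{-c\log^2n}$. With total error $o(1)$, we obtain a standard Gaussian matrix under the null, and such a matrix plus $a1_{K'}1_K^\top$ under the alternative.

*Step 2: independent copies.* Put $T=\lceil\log n\rceil$. Append $T-1$ fresh standard normal variables to each entry, and apply an orthogonal matrix whose first column is constant and equal to $T^{-1/2}$. Given the planted sets, this produces $T$ independent copies with $a$ replaced by $a/\sqrt T$.

Multiply each copy on the left by an independent Haar orthogonal matrix. Since $9t\le a^2k'/T$ for large $n$, we can rescale and add fresh Gaussian noise to obtain
$$\mathbf M=3\sqrt t\,\xi1_K^\top+\Xi .$$
Here $\xi$ is uniform on the sphere and $\Xi$ is an independent standard Gaussian matrix. Under the null, the same formula holds with $t=0$ and any set $K$ of size $k$.

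*Step 3: regression data.* Treat each copy separately. Draw $\mathbf X_G$ and $Y$ with independent standard normal entries, and put $F=\mathbf X_GU/(3\sqrt n)$. Except with probability $Ce^{-cn}$, we have $\|F\|\le1$ and $\|Y\|^2\le2n$. With a fresh $n\times N$ standard Gaussian matrix $\Xi'$, form
$$F\mathbf M+(I_n-FF^\top)^{1/2}\,\Xi'+\tau Y1_{[N]}^\top .$$
Given $\mathbf X_G,Y,\xi$ and $K$, its columns are independent Gaussian vectors with identity covariance. Their mean is $\mathbf X_Gb+\tau Y$ on $K$ and $\tau Y$ elsewhere.

Add the vectors supplied by Lemma 5 with $d=N-k$ and $p'=p-m-k$. This requires no knowledge of $K$. Assign the resulting $p-m$ columns to $G^c$ in uniformly random order. The data set is within total variation distance $O(n^{-1/2})$ of $\Pi(t)$ under the alternative, and of $\Pi(0)$ under the null. The total error over the $T$ copies is $o(1)$.

*Step 4: amplification.* Suppose that a polynomial-time test has rejection probabilities under $\Pi(t)$ and $\Pi(0)$ that differ by at least a fixed $\varepsilon>0$, the first being larger, for all large $n$. Run it on the $T$ data sets and on $T$ further data sets simulated from $\Pi(0)$. Declare a planted clique if the first rejection frequency exceeds the second by more than $\varepsilon/2$. By Hoeffding's inequality, both error probabilities tend to zero. This contradicts Assumption 6. ♢

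*Proof of Theorem 3.* We may assume $\delta<1/2$. Put
$$e_n=n^{-\delta}\{\|L\|_F/\sqrt n+\rho_1(L)\}.$$
Suppose that, for some $\varepsilon>0$ and all large $n$, the estimator has error at most $e_n$ with probability at least $1/2+\varepsilon$ throughout $\mathcal P(s)$. By Lemma 4, the inequality $\|L\|_F/\sqrt n\ge\rho_1(L)$ can hold for only finitely many $n$. Thus $e_n\le2n^{-\delta}\rho_1(L)$ for large $n$.

Choose $r\le\min(N_1,m)$ to maximize $rd_r^4$. Then $d_1^4\le rd_r^4$ and
$$\sum_{i\le N_1}d_i^4\le(1+\log m)\,rd_r^4\le2rd_r^4\log p .$$
Consequently,
$$e_n\le4n^{-\delta}\mu\,r^{1/4}d_r. \tag{19}$$

Consider the test that rejects when $\|\hat\theta\|>e_n$. Between models with $L\beta=0$ and models with $\|L\beta\|>2e_n$, its error probabilities sum to at most $1-2\varepsilon$.

If $r<n^\delta$ along a subsequence, then (19) gives $e_n=o(\mu d_1)$ there. This contradicts the last sentence of Theorem 2. Hence $r\ge n^\delta$ for all large $n$.

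Take $U=(w_1,\dots,w_r)$ and $t=r^{1/2-\delta}$. For large $n$,
$$t\le\sqrt{N_1}\le\frac n{s\sqrt{\log p}}\le\frac{c_1n}{s}.$$
By Lemma 3, both $\Pi(0)$ and $\Pi(t)$ are mixtures over $\mathcal P(s)$. Under $\Pi(0)$, we have $L\beta=0$. Under $\Pi(t)$, formula (16) gives
$$\|L\beta\|\ge cs\lambda\sqrt{t/n}\;d_r=\frac{c\,\mu\,r^{1/4}d_r}{r^{\delta/2}\sqrt{\log p}} .$$
Since $r\le n$ and $\log p=O(\log n)$, this exceeds $2e_n$ for large $n$. The test then contradicts Lemma 6. ♢

### 6.5 Technical details in Section 4

**Lemma 7.** *Let Assumptions 1–4 hold, with $1\le\ell\le s$, $L=I_G$ and $m=|G|=o(n)$. Let $G'\subset G$ be deterministic and nonempty. If $n\|R\|^2/|G'|\to0$ in probability, then*
$$|G'|^{-1}\sum_{j\in G'}P(\beta_j\in\mathrm{CI}_j)\to1-\alpha .$$

*Proof of Lemma 7.* Here $\gamma_1+\gamma_2\to0$. With probability tending to one, (5) holds and $\max_j\hat\Sigma_{jj}\le C$. This event depends only on $\mathbf X$.

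On this event, take $z$ in (5) to be the $j$th coordinate vector. This shows that $v_j^\top X_j/n\to1$ uniformly over $j\in G$. By the Cauchy–Schwarz inequality, $\|v_j\|^2\ge cn$ for all $j\in G$.

Put $Z_j=v_j^\top\epsilon/(\sigma\|v_j\|)$ and $B_j=nR_j/(\sigma\|v_j\|)$. Each $Z_j$ is standard normal given $\mathbf X$, and
$$\beta_j\in\mathrm{CI}_j\iff|Z_j+B_j|\le z_{1-\alpha/2}\,\hat\sigma/\sigma .$$
The average of $B_j^2$ over $G'$ tends to zero in probability. For each $\eta>0$, the expected fraction of $j\in G'$ with $|B_j|>\eta$ therefore tends to zero. Since $\hat\sigma/\sigma\to1$, the average coverage lies, up to $o(1)$, between the two numbers $\mathsf P\{|N(0,1)|\le z_{1-\alpha/2}\pm2\eta\}$. Let $\eta\downarrow0$. ♢

The lemma holds along every sequence of models and sets, which gives uniformity in its applications.

*Proof of Corollary 1.* By (7), with probability tending to one,
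$$\frac{n\|R\|^2}{m}\le C\mu+\frac{Cn\mu^2}{m}\Big(1+\sqrt{\frac m{\ell\log p}}\Big)\to0 .$$
Apply Lemma 7 with $G'=G$. ♢

*Proof of Theorem 4.* Each $j$ in $\mathcal B\setminus\mathcal A$ or in $\mathcal A\setminus\operatorname{supp}(\beta)$ satisfies $|\hat\beta_j'-\beta_j|\ge\omega_n\lambda/2$. By Assumption 4, there are at most $Cs_0/\omega_n^2$ such indices with probability tending to one. On this event, for large $n$,
$$|\mathcal A|\le2s_0,\qquad|\mathcal B\setminus\mathcal A|=o(|\mathcal B|),\qquad|\mathcal A\cap\mathcal B|\ge\vartheta s_0/2 .$$

Condition on a first half for which these bounds hold. Then $G=\mathcal A$ is deterministic for the second half. Proposition 1 gives the bound on the lengths. By (14) with $m\le2s$, with probability tending to one,
$$\begin{aligned}
\frac{n\|R\|^2}{s_0}&\le C\lambda^2\Big\{s+\log p+\frac s\ell\big(\sqrt{s\ell\log p}+\ell\log p\big)\Big\}\\
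&\le C\Big\{\frac{s\log^2p}{n}+\frac{(s\log p)^{3/2}}{n\sqrt\ell}\Big\}.
\end{aligned}$$
This tends to zero by (12). Apply Lemma 7 with $G'=\mathcal A\cap\mathcal B$. The omitted indices form a vanishing fraction of $\mathcal B$, so averaging over the first half proves the theorem. ♢

*Proof of Theorem 5.* Assumption 3 forces $\delta<1/3$. Fix $G$ of size $m=k$, and take $r=m$, $U$ the $m\times m$ identity matrix and $t=c_1n/s$. Since $(2/3+\delta)(3/2-\delta)>1$, we have $t\le r^{1/2-\delta}$ for large $n$. Also $r\ge n^\delta$, so Lemma 6 applies.

Given data from $\Pi(0)$ or $\Pi(t)$, replace $Y$ by $Y+H\sum_{j\in G}X_j$, where $H=1+\omega_n\lambda$. Under $\Pi(0)$, every coefficient on $G$ now equals $H$. Under $\Pi(t)$, formula (16) gives
$$\beta_j=H-\kappa_n\sqrt m\,\xi_j\quad(j\in G),\qquad \kappa_n=\frac{k\tau}{1+k\tau^2}\sqrt{\frac{c_1}{sm}}\asymp\lambda .$$
The perturbation has norm $O(\sqrt\mu)=o(1)$. Hence $G\subset\mathcal B$ and $s_0\le2m$ in both cases, and all these models belong to $\mathcal P^*(s)$.

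Suppose that the infimum in the theorem is at least $1/2+\varepsilon$ for all large $n$. Compute the intervals from the shifted data and draw $j$ uniformly from $G$. Accept $\Pi(0)$ if $H\in I_j$ and $|I_j|\le\zeta_n$. Under $\Pi(0)$, this test accepts with probability at least $1/2+\varepsilon$.

An interval of length at most $\zeta_n$ can contain both $H$ and $\beta_j$ only if $|\beta_j-H|\le\zeta_n$. Under $\Pi(t)$, the test therefore accepts with probability at most
$$\frac12-\varepsilon+\mathsf P\big(\sqrt m\,|\xi_j|\le\zeta_n/\kappa_n\big)=\frac12-\varepsilon+o(1),$$
because $\sqrt m\,\xi_j$ converges in distribution to $N(0,1)$ and $\zeta_n/\kappa_n\to0$. This contradicts Lemma 6. ♢
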